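# A Square-Root Law for Moment-Closure Bounds on Epidemic Decay Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how large a moment closure must be to certify the decay rate of the stochastic susceptible-infected-susceptible (SIS) process. We allow every strongly connected weighted directed network with $n$ nodes, and measure errors additively, in units of the largest recovery rate. A closure is understood as a Lyapunov function assembled linearly from a list of moments. We prove that a semidefinite closure of order $O(\sqrt n\log(1/\epsilon))$ has error at most $\epsilon$, whatever the infection rates. The order $\sqrt n$ is optimal: for large $n$, there are weighted directed networks with unit recovery rates and decay rate at least $1-\epsilon$ on which no closure of order $c_\epsilon\sqrt n$ certifies a rate above $\epsilon$. Every list of $e^{c_\epsilon\sqrt n}$ moments fixed in advance fails in the same way on some network. For positive closures, which include those based on Metzler matrices, even $e^{c_\epsilon n}$ fixed moments fail. In contrast, a positive combination of $O(n^2/\epsilon^2)$ moments chosen for the given network achieves error $\epsilon$, and a randomized algorithm finds one with polynomially many operations.

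## 1. Introduction

The decay rate of an epidemic is the exponential rate at which the infection probabilities tend to zero. It governs the lifetime of an outbreak [1, 2] and serves as the objective in the design of containment strategies [3]. For the SIS model on $n$ nodes, it is an eigenvalue of a matrix with $2^n-1$ rows. One therefore works with *moment closures*, which follow a short list of expectations and bound the others in terms of these.

The first-order closure follows the $n$ infection probabilities and gives the mean-field bound. Ogura and Preciado [4] observed that this bound can be far from the truth, and proved a strictly better one using $n^2$ moments of order at most two. Masuda, Preciado, and Ogura [5] obtained a second-order bound from the non-backtracking matrix. Chen et al. [6] bounded moment trajectories by semidefinite programming, and Cho [7] bounded the decay rate on lattices by linear programming. Accurate closures without rigorous guarantees appear in [8, 9].

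However, these works do not say how far the method must be pushed before it becomes accurate on all networks. Is a fixed order enough, or is one eventually forced back to the full Markov chain? Could a better list of moments avoid the growth in dimension? Is anything lost by insisting on Metzler matrices?

Our goal is to answer these questions. Fix a small additive error, measured in units of the largest recovery rate. We show that the worst-case requirements over weighted directed networks are as follows.

| Closure | Necessary | Sufficient |
|---|---|---|
| All moments up to order $k$ | $k\ge c\sqrt n$ | $k=\lceil C\sqrt n\rceil$, by semidefinite programming |
| Any $N$ moments fixed in advance | $N\ge e^{c\sqrt n}$ | $N\le e^{C\sqrt n\log n}$ |
| Positive closure on $N$ moments fixed in advance | $N\ge e^{cn}$ | $N\le 2^n$ |
| Positive closure on $N$ moments chosen for the network | not studied | $N\le Cn^2$ |

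Below the necessary size, a closure can miss almost the entire decay rate. In particular, no Metzler closure on a fixed list of subexponential size is accurate on all networks. Yet a constant multiple of the $n^2$ moments used in [4] suffices once the list may depend on the network.

Several of our tools come from complexity theory. The scale $\sqrt n$ is that of approximate inclusion–exclusion [10] and of polynomial approximation of the OR function [11]. Quadratic savings of sums of squares over nonnegative combinations appear in [12], and lower bounds on relaxations through nonnegative factorizations in [13]. Our treatment of arbitrary lists adapts Razborov's spectral and entropy arguments for set disjointness [14, 15], and Lemma 13 is in the spirit of [16, 17]. The new steps are to make polynomial approximation compatible with the SIS generator uniformly in the rates, and to construct networks on which every Lyapunov function is subject to these obstructions.

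Our algorithm repeatedly applies the sampling of coverage functions from [18]. It is related to the approximation schemes for automata and two-terminal reliability [19, 20, 21], which can estimate the infection probabilities of a time-discretized epidemic over a finite horizon. Those schemes return numbers. Ours returns a Lyapunov function for the continuous-time process, and neither its size nor the operation count depends on the rates.

Section 2 defines closures and the bounds they yield. Section 3 states and proves the three main theorems. Two auxiliary lemmas are proved in the appendices.

### 1.1. Mathematical preliminaries

We write $[n]=\{1,\dots,n\}$ and identify a set $x\subset[n]$ with its indicator vector. A *literal* is one of the functions $x_i$ and $1-x_i$. For a function of one variable, $\Delta f(u)=f(u+1)-f(u)$. For a measure $\mu$, we write $\mu(f)$ for the integral of $f$.

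A square matrix is *Metzler* if it has no negative entry off the diagonal, and $\lambda_{\max}$ denotes the largest real part of its eigenvalues. If the matrix is also irreducible, then $\lambda_{\max}$ is a simple eigenvalue with positive left and right eigenvectors.

We also use the following classical facts.

**Lemma 1.**

1. (A. A. Markov) A polynomial $P$ of degree at most $k$ satisfies $\max|P'|\le \frac{2k^2}{b-a}\max|P|$ on $[a,b]$.
2. (Markov–Lukács) If such a polynomial is nonnegative on $[a,b]$, then $P(u)=\sigma_0+(u-a)\sigma_1+(b-u)\sigma_2+(u-a)(b-u)\sigma_3$, where each $\sigma_i$ is a sum of squares of polynomials of degree at most $k/2$.
3. (Auerbach) A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
4. A binomial variable is at least the integer part of its mean with probability at least $1/2$. A Poisson variable with integer mean is at most its mean with probability at least $1/2$. Moreover,
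$$\int_0^z\Pr(\mathrm{Bin}(m,s)=y)\,ds=\frac{\Pr(\mathrm{Bin}(m+1,z)>y)}{m+1}.$$

## 2. Problem Statement

A *network* on $n\ge2$ nodes consists of recovery rates $\delta_i>0$ and infection rates $\beta_{ij}\ge0$, with $\beta_{ii}=0$, such that the directed graph $\{(i,j):\beta_{ij}>0\}$ is strongly connected. An infected node $i$ recovers at rate $\delta_i$ and infects a susceptible node $j$ at rate $\beta_{ij}$. This is the model of [5], and it contains that of [4]. **Throughout, time is scaled so that $\max_i\delta_i=1$.**

Put $\beta(x,x')=\sum_{i\in x,\,j\in x'}\beta_{ij}$ and $\delta(x)=\sum_{i\in x}\delta_i$. The infected set $X_t$ is the Markov chain with generator
$$Lf(x)=\sum_{j\notin x}\beta(x,j)\,[f(x\cup j)-f(x)]+\sum_{i\in x}\delta_i\,[f(x\setminus i)-f(x)].$$
We use its graphical representation [22]. Recovery marks occur at $i$ at rate $\delta_i$, and arrows from $i$ to $j$ at rate $\beta_{ij}$, as independent Poisson processes.

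An *observable* is a real function of the state with $f(\emptyset)=0$, and its expectation $E[f(X_t)]$ is a *moment*. On observables, $L$ acts as an irreducible Metzler matrix indexed by the nonempty states.

**Definition 2.** The *decay rate* is $\rho=-\lambda_{\max}(L)$. Equivalently, it is the largest $r$ such that $\Pr(i\in X_t)=O(e^{-rt})$ for all nodes and all initial states.

An initially infected node $i$ stays infected until time $t$ with probability $e^{-\delta_it}$. Hence $0<\rho\le1$.

**Definition 3.** A *certificate of rate $r$* is an observable $V$ that is positive on nonempty states and satisfies $LV\le-rV$. For a finite list $\mathcal F$ of observables, $\rho(\mathcal F)$ is the supremum of the rates of certificates in the linear span of $\mathcal F$. If the observables are nonnegative, $\rho_+(\mathcal F)$ is the same supremum over combinations with nonnegative coefficients. We call such certificates *positive closures*. An empty supremum is $-\infty$.

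For a certificate, $e^{rt}V(X_t)$ is a supermartingale, so that $\rho_+(\mathcal F)\le\rho(\mathcal F)\le\rho$. The next lemma shows that these quantities bound what the usual closure techniques can achieve.

**Lemma 4.** *Suppose that $\mathcal F$ contains $x_1,\dots,x_n$.*

1. *Suppose that the vector $F$ of the observables in $\mathcal F$ is nonnegative and satisfies $LF\le\mathcal AF$ for a Metzler matrix $\mathcal A$. Then $-\lambda_{\max}(\mathcal A)\le\rho_+(\mathcal F)$.*
2. *Let $r>\max\{\rho(\mathcal F),0\}$. There are a constant $c>0$ and probability distributions $(\pi_t)_{t\ge0}$ such that $\frac{d}{dt}\pi_t(f)=\pi_t(Lf)$ for all $f\in\mathcal F$, and yet $\pi_t(|x|)\ge ce^{-rt}$.*

*Proof.* For $r<-\lambda_{\max}(\mathcal A)$, the vector $u^\top=\int_0^\infty\mathbf 1^\top e^{(\mathcal A+rI)t}dt$ is positive and satisfies $u^\top\mathcal A\le-ru^\top$. Thus $u^\top F$ is a certificate of rate $r$.

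For the second claim, no $V$ in the span makes both $V$ and $-LV-rV$ positive on nonempty states. By Gordan's theorem of the alternative, there are nonnegative measures $\mu,\sigma$ on these states, not both zero, with $\sigma(f)=\mu(Lf+rf)$ for all $f$ in the span. Taking $f=|x|$ shows that $\mu\ne0$. The measures
$$\pi_t=e^{-rt}\mu+\int_0^te^{-rs}\sigma e^{(t-s)L}\,ds$$
satisfy the stated equations and have bounded mass. Scale them so that the mass is at most one, and put the remaining mass on $\emptyset$. ∎

Let $\mathcal P_k$ be the list of products of at most $k$ literals on distinct nodes, at least one of which has the form $x_i$. Its span consists of all observables of degree at most $k$, and we call $k$ the *order*. By Lemma 4.1, the mean-field bound is at most $\rho_+(\mathcal P_1)$, and the bounds of [4, 5] are at most $\rho_+(\mathcal P_2)$. Even on a star, a large increase in the order may leave the certified threshold unchanged.

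**Example 5.** Consider the undirected star with center $0$, $m$ leaves, unit recovery rates, and infection rate $\beta=\lambda/\sqrt m$. Fix $\lambda$ and let $m\to\infty$. The mean-field bound is positive for $\lambda<1$, and the second-order bound of [5, Corollary 5] is positive for $\lambda<\sqrt2$.

No positive closure of order $k=o(\sqrt m)$ goes beyond $\sqrt2$. Indeed, let $V$ be such a closure with a nonnegative rate. Start from $\{0\}$ and stop when the center first recovers. Given this time, the leaves are independently infected with a probability $z\le\beta$, and $E[z]=\beta/(2+\beta)$. Considering the products in $\mathcal P_k$ one at a time, we get
$$V(\{0\})\ge\frac{\beta(1-\beta)^k}{2+\beta}\sum_{i\ge1}V(\{i\}),\qquad\sum_{i\ge1}V(\{0,i\})\ge(m-k)V(\{0\}).$$
Also, $LV(\{i\})\le0$ gives $V(\{i\})\ge\frac{\beta}{1+\beta}V(\{0,i\})$. Together these force $\lambda^2\le2+o(1)$.

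Nevertheless, $\rho$ stays bounded away from zero for every $\lambda$. Let $y$ count the infected leaves, choose $a<1$ with $a-2\lambda^2(1-a)\ge1/2$, and set $W=1-(1-ax_0)(1-2\beta)^y+\eta\beta y$. For $\beta\le1/4$ and sufficiently small $\eta=\eta(\lambda)>0$,
$$LW\le x_0\left(\eta\lambda^2-\tfrac12e^{-4\beta y}\right)-\eta\beta y\le-\tfrac\eta2(x_0+\beta y)\le-\tfrac\eta6W.$$

**Remark 6.** By Lemma 4.2, $\rho(\mathcal F)$ limits every proof of decay, for arbitrary initial distributions, that uses only the evolution equations of the listed moments and inequalities valid for all probability distributions. Fréchet, Bonferroni, and semidefinite constraints are of this kind. Correlation inequalities special to the law of the SIS process are not, and our lower bounds do not address them.

## 3. Main Results

The definition of $\rho(\mathcal P_k)$ involves exponentially many inequalities, so we also introduce a semidefinite version. Let $\rho_{\rm sdp}(k)$ be the supremum of the $r$ for which there is an observable $V$ of degree at most $k$ such that both $V-|x|$ and $-LV-rV$ agree on $\{0,1\}^n$ with sums of squares of polynomials of degree at most $k$. For each $r$, this is a semidefinite feasibility problem of size $n^{O(k)}$.

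**Theorem 7.** *There is an absolute constant $C$ such that, for every network, every $\epsilon\in(0,1/2]$, and every $k\ge C\sqrt n\log(1/\epsilon)$,*
$$\rho-\epsilon\le\rho_{\rm sdp}(k)\le\rho(\mathcal P_k)\le\rho.$$

The second theorem shows that this order is optimal for fixed $\epsilon$. It also limits every other choice of moments that is made before the network is known.

**Theorem 8.** *For every $\epsilon\in(0,1/2)$ there is $c>0$ with the following property. For all sufficiently large $n$, there is a family of networks on $[n]$, each with unit recovery rates and $\rho\ge1-\epsilon$, such that:*

1. *If $k\le c\sqrt n$, then $\rho(\mathcal P_k)\le\epsilon$ on every member of the family.*
2. *If $\mathcal F$ is any list of at most $e^{c\sqrt n}$ observables, then $\rho(\mathcal F)\le\epsilon$ on some member.*
3. *If $\mathcal F$ is any list of at most $e^{cn}$ nonnegative observables, then $\rho_+(\mathcal F)\le\epsilon$ on some member.*

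The third theorem shows that the obstruction to small size disappears when the moments are adapted to the network. For $S\subset[n]$, define
$$\phi_S(x)=1-\prod_{i\in S}(1-x_i).$$
The corresponding moment is the probability that $S$ contains an infected node.

**Theorem 9.** *There is a randomized algorithm that, given a network and $\epsilon\in(0,1/2]$, outputs a number $r$, sets $S_1,\dots,S_N$, and positive weights $w_1,\dots,w_N$, where $N\le Cn^2/\epsilon^2$ for an absolute constant $C$. With probability at least $1-2^{-n}$, the function $\sum_lw_l\phi_{S_l}$ is a certificate of rate $r$ and*
$$r\le\rho\le r+\epsilon.$$
*The number of elementary real operations and random draws is bounded by a polynomial in $n$ and $1/\epsilon$ that does not depend on the rates.*

The proofs of Theorems 7 and 9 use the classical duality of the SIS process [22]. Let $\hat L$ be the generator of the network with all edges reversed, acting on a variable $S$. If $y=|x\cap S|$, then
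$$\begin{aligned}Lf(y)&=\beta(x,S\setminus x)\,\Delta f(y)-\delta(x\cap S)\,\Delta f(y-1),\\ \hat Lf(y)&=\beta(x\setminus S,S)\,\Delta f(y)-\delta(x\cap S)\,\Delta f(y-1).\end{aligned}\tag{1}$$
The two expressions agree when $f(y)=\mathbf 1\{y\ge1\}=\phi_S(x)$. Hence the two processes started from $[n]$ have the same survival probabilities and the same decay rate. There is therefore a positive vector $\nu$, indexed by the nonempty sets, such that
$$\nu(\hat Lg)=-\rho\,\nu(g)\quad\text{for every observable }g.\tag{2}$$
In particular, $h=\sum_S\nu(S)\phi_S$ satisfies $Lh=-\rho h$.

### 3.1. Proof of Theorem 7

Only the first inequality needs proof. We replace each $\phi_S$ in $h$ by a polynomial $q(|x\cap S|)$. Uniform approximation alone is not enough, because the generator multiplies the error by arbitrarily large infection rates. We therefore make $q$ decreasing, which gives one error term a favorable sign. A second polynomial $G$ absorbs the other error term through (2).

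Let $\bar n=n+2$ and $d=\lceil\sqrt{2\bar n}\rceil$. With $T_d$ the Chebyshev polynomial, define the polynomial
$$\tau(u)=\frac{\bar n\,\bigl(1-T_d(1-2u/\bar n)\bigr)}{2d^2u}.$$
Since $|T_d|\le1$ and $|T_d'|\le d^2=T_d'(1)$ on $[-1,1]$, we have $\tau(0)=1$ and
$$0\le\tau(u)\le\min\{1,1/(2u)\}\qquad(0<u\le\bar n).$$
Lemma 1.1 gives $|\tau'|\le2d^2/\bar n\le8$ on this interval.

Put $\eta=\epsilon/4$, and choose an integer $s\ge3$ with $64s2^{-s}\le\eta$ and $s=O(\log(1/\epsilon))$. Define
$$q(u)=\frac{\int_0^u(1-v)\tau(v)^s\,dv}{\int_0^1(1-v)\tau(v)^s\,dv},\qquad G(u)=3\eta\int_1^{u+1}\frac{1-\tau(v)}{v}\,dv.$$
Both are polynomials of degree at most $sd$ that vanish at zero. In particular, $\tilde q(u)=q(u)/u$ is a polynomial.

The integrand in the denominator of $q$ is at least $1/4$ on $[0,1/(16s)]$. Hence $0\le-q'(u)\le\eta/u^2$ on $[1,\bar n]$. Since $q(1)=1$, we obtain
$$q(u)\ge1-\eta,\qquad0\le-\Delta q(u)\le\frac{\eta}{u(u+1)}\qquad(1\le u\le n).$$
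The bounds on $\tau$ also give
$$G(u)\ge0,\qquad\frac{3\eta}{2(u+2)}\le\Delta G(u)\le\frac{3\eta}{u+1}\qquad(0\le u\le n).$$
Consequently, for every node $i$,
$$-\Delta q(u)\ge0,\qquad\Delta(q+G)(u)\ge0,\qquad\epsilon\tilde q(u)-\delta_i\Delta G(u-1)\ge0\qquad(1\le u\le n).\tag{3}$$

Write $y=|x\cap S|$ and set $V(x)=\sum_S\nu(S)q(y)$. Applying (2) to $S\mapsto(q+G)(y)$ yields
$$-LV-(\rho-\epsilon)V=\sum_S\nu(S)R_S,$$
where $R_S=-Lq(y)+\hat L(q+G)(y)+\rho G(y)+\epsilon q(y)$. By (1),
$$\begin{aligned}R_S={}&\sum_{i,j\in S}\beta_{ij}\,x_i(1-x_j)\,\bigl[-\Delta q(y)\bigr]+\sum_{i\notin S,\,j\in S}\beta_{ij}\,x_ix_j\,\Delta(q+G)(y)\\&+\sum_{i\in S}x_i\bigl[\epsilon\tilde q(y)-\delta_i\Delta G(y-1)\bigr]+\sum_{i\notin S,\,j\in S}\beta_{ij}\,x_i(1-x_j)\,\Delta G(y)+\rho\,G(y).\end{aligned}$$

Each term is a nonnegative multiple of $\chi P(y)$, where $\chi$ is a product of at most two literals and $P$ is a polynomial that is nonnegative on $[a,n]$. In the last two groups of terms, $a=0$. In the first three, $a=1$ by (3), and $\chi$ contains a factor $x_l$ with $l\in S$, so that $\chi\,(y-1)=\chi\sum_{j\in S\setminus l}x_j$ on $\{0,1\}^n$.

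In either case, $\chi\,(y-a)$ and $n-y$ are sums of products of literals, where the empty product is allowed. Each such product equals its own square on $\{0,1\}^n$. Lemma 1.2 thus expresses $R_S$ as a sum of squares of polynomials of degree at most $sd+4$.

Finally,
$$V=\sum_S\nu(S)\sum_{i\in S}x_i\Bigl[\tilde q(y)-\frac1{2n}\Bigr]+\frac1{2n}\sum_ix_i\sum_{S\ni i}\nu(S).$$
The first sum is a sum of squares by the same argument. In the second, every $x_i$ has a positive coefficient. After scaling $\nu$, the function $V-|x|$ is therefore a sum of squares as well. Since $sd+4=O(\sqrt n\log(1/\epsilon))$, the theorem follows. ∎

### 3.2. Proof of Theorem 8

We construct networks with a hidden set $S$ on which every certificate must grow with $|x\cap S|$, but only sublinearly. We then show that small closures cannot grow in this way. In this subsection, $c$ and $C$ denote positive constants that depend only on $\epsilon$ and may change from line to line, and $n$ is large.

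**The networks.** Put $\kappa=\epsilon/4$, $\eta=\kappa^3(1-2^{-\kappa})$, and $J=\lceil3\log_2n\rceil$. The nodes are *sources* $a_0,\dots,a_J$, two *hubs* $b,b'$, and a set $\mathcal L$ of $n-J-3$ *leaves*. Let $m=\lfloor|\mathcal L|/3\rfloor$, and let $\mathcal X$ be the set of $m$-element subsets of $\mathcal L$.

For $S\in\mathcal X$, call the leaves outside $S$ *decoys*. The network $\mathcal N_S$ has unit recovery rates and the following edges.

| Edge | Rate |
|---|---|
| $b\to a_j$ | $\eta2^{-(1-\kappa)j}$ |
| $a_j\to$ each leaf of $S$ | $2^j/m$ |
| each leaf of $S\to b$ | $1$ |
| $b\to b'$ | $1$ |
| $b'\to$ each decoy | $n^2$ |
| each decoy $\to b$ | $\kappa^3/n^3$ |

The network is strongly connected, and the total rate from $b$ to the sources is at most $\kappa^3$. Our family is $\{\mathcal N_S:S\in\mathcal X\}$.

To bound the decay rate, give weight $2^j/\kappa$ to $a_j$, weight $1$ to each leaf of $S$, weight $\kappa$ to $b$, weight $\kappa^2$ to $b'$, and weight $\kappa^3/n^3$ to each decoy. If the edges $b\to a_j$ are omitted, these weights satisfy $\sum_l\beta_{il}w_l\le\kappa w_i$ at every node $i$.

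Let $\alpha=1-2\kappa$ and $W(x)=(\sum_{i\in x}w_i)^\alpha$. By concavity, all transitions other than infections of sources contribute at most $-\alpha(1-\kappa)W$ to $LW$. By subadditivity, the infections of sources contribute at most
$$x_b\sum_j\eta2^{-(1-\kappa)j}(2^j/\kappa)^\alpha\le x_b\kappa^{3-\alpha}\le\kappa W.$$
Hence $\rho\ge\alpha(1-\kappa)-\kappa\ge1-\epsilon$.

**The shape of a certificate.** Let $x^*=\{b,b'\}\cup(\mathcal L\setminus S)$ and $K=\lfloor m/128\rfloor-1$.

**Lemma 10.** *Let $V$ be a certificate of rate $\epsilon$ for $\mathcal N_S$ with $V(x^*)=1$. For $x\in\mathcal X$, put $M_S(x)=V(\{b\}\cup x)$. Let $f_S(y)$ be the average of $M_S$ over the $x$ with $|x\cap S|=y$. Then:*

1. *$M_S(x)\ge c\,|x\cap S|^\kappa$ for every $x\in\mathcal X$.*
2. *$\sum_{y<Y}f_S(y)\le CY^{2-\kappa}$ for every integer $1\le Y\le K+1$.*
3. *The average of $M_S$ over $\mathcal X$ is at most $Cn^6$.*

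*Proof.* (1) Let $y=|x\cap S|\ge1$ and $t=3+\log y$, and start from $\{b\}\cup x$. Consider the following events.

- No arrow goes from $b$ to a source during $[0,t]$.
- The last of the first recovery marks of the leaves in $x\cap S$ falls in $[t-1,t]$.
- The leaf carrying that mark sends an arrow to $b$ during $[t-2,t-1]$, and $b$ sends an arrow to $b'$ during $[t-1,t-\frac12]$. Neither hub has a recovery mark in $[t-2,t]$.
- Every decoy receives an arrow from $b'$ during $[t-\frac12,t]$ that is not followed by a recovery mark before $t$.

The first event has probability at least $e^{-\kappa t}$. The second has probability at least $(e^{-2}-e^{-3})(1-e^{-2})$. Each of the last two has conditional probability at least $c$ given the preceding ones. Together they imply $X_t=x^*$. Thus
$$M_S(x)\ge e^{\epsilon t}\Pr(X_t=x^*)\ge ce^{(\epsilon-\kappa)t}\ge cy^\kappa.$$

(2) Choose $j$ with $64Y\le2^j<128Y$, and put $\omega=2^j/m\le1$. Start from $x^*$, and let $\mathcal E$ be the event that all of the following hold.

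- During $[0,3]$, the hub $b$ has no recovery mark and sends exactly one arrow. This arrow goes to $a_j$, at a time $t_1\le1/4$.
- The source $a_j$ then stays infected for a time $s\le1/4$.
- The hub $b'$ recovers before time $1/2$.

Then $\Pr(\mathcal E)\ge cY^{-(1-\kappa)}$. We condition on $\mathcal E$.

Given $t_1$ and $s$, the leaves of $S$ are independently infected at time $1/2$ with probability
$$z(s)=\frac{\omega}{1+\omega}\,e^{t_1-1/2}\,(e^s-e^{-\omega s}).$$
We have $z(0)=0$ and $\omega/2\le z'(s)\le\omega$ on $[0,1/4]$, and the density of $s$ is at least one there. So $z$ has density at least $1/\omega$ on $[0,\omega/8]$. By Lemma 1.4, the number $U$ of infected leaves of $S$ at time $1/2$ satisfies
$$\Pr(U=u\mid\mathcal E)\ge\frac{\Pr(\mathrm{Bin}(m+1,\omega/8)>u)}{\omega(m+1)}\ge\frac cY\qquad(0\le u<8Y).\tag{4}$$

The number $U'$ of infected decoys at time $1/2$ is independent of $U$. There are at least $2m$ decoys, and each has no recovery mark by then with probability $e^{-1/2}$. Hence $U'\ge m$ with probability at least $1/2$. Fix such a value of $U'$.

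During $[1/2,3]$, leaves can only recover. Let $\theta$ be the first time from $1/2$ on at which exactly $m$ leaves are infected. The expected number left at time $3$ is at most $4me^{-5/2}<m/2$. Thus $\theta\le3$ with probability at least $1/2$, whatever the value of $U$. The order of the recoveries is independent of the ordered recovery times, so the survivors form a uniform $m$-subset of the $U+U'$ infected leaves.

Let $H_u$ be the number of survivors in $S$ when $U=u$. Couple these variables by giving the leaves independent lifetimes and adding the leaves of $S$ one at a time. Then $H_0=0$ and $H_{u+1}-H_u\in\{0,1\}$. For $u=8Y-1$ we have $H_u\le u$ and $E[H_u]\ge u/4$, so $H_u\ge Y$ with probability at least $1/8$. On that event the sequence visits every $y<Y$. Therefore
$$\sum_{u<8Y}\Pr(H_u=y)\ge\tfrac18\qquad(y<Y).$$

Combining this with (4), we find that for each $y<Y$ the event
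$$\mathcal E\cap\{U'\ge m,\ \theta\le3,\ |X_\theta\cap S|=y\}$$
has probability at least $cY^{\kappa-2}$. On it, $X_\theta=\{b\}\cup x$, and by symmetry $x$ is uniform subject to $|x\cap S|=y$. Optional stopping gives
$$1\ge E[V(X_{\theta\wedge3})]\ge cY^{\kappa-2}\sum_{y<Y}f_S(y).$$

(3) From $x^*$, the first jump infects $a_J$ with probability at least $cn^{-4}$. This source infects each leaf of $S$ at rate at least $n^2$, while the other jumps have total rate at most $2n$. Thus the next $m$ jumps infect all of $S$ with probability at least $e^{-2}$. The next two jumps are the recoveries of $a_J$ and $b'$ with probability at least $(2n)^{-2}$. Hence $V(\{b\}\cup\mathcal L)\le Cn^6$.

Now start from $\{b\}\cup\mathcal L$. With probability at least $c$, the hub $b$ neither recovers nor sends an arrow during $[0,3]$, and the number of infected leaves falls to $m$ within this time. The survivors are uniform in $\mathcal X$, and optional stopping proves the claim. ∎

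Call a sequence $f:\{0,\dots,K\}\to[0,\infty)$ *admissible* if
$$f(y)\ge cy^\kappa\quad(0\le y\le K),\qquad\sum_{y<Y}f(y)\le CY^{2-\kappa}\quad(1\le Y\le K+1).\tag{5}$$
By Lemma 10, $f_S$ is admissible.

**Lemma 11.** *Let $f$ be admissible and put $\Phi(z)=E[f(\mathrm{Bin}(K,z))]$. If $k\ge1$ and a polynomial $P$ of degree at most $k$ satisfies $|\Phi-P|\le1$ on $[0,1/8]$, then $k\ge c\sqrt n$.*

*Proof.* We may assume $k^2\le K$. Let $\Psi(z)=z^{-1}\int_0^zP$, which is a polynomial of degree at most $k$. With $Z\sim\mathrm{Bin}(K+1,z)$, Lemma 1.4, (5), and Jensen's inequality give
$$\frac1z\int_0^z\Phi=\frac{E\bigl[\sum_{y<Z}f(y)\bigr]}{(K+1)z}\le\frac{C\,E[Z^{2-\kappa}]}{(K+1)z}=C\,E\bigl[(1+\mathrm{Bin}(K,z))^{1-\kappa}\bigr]\le C(1+Kz)^{1-\kappa}.$$
Hence $|\Psi(z)|\le C(1+Kz)^{1-\kappa}$ on $[0,1/8]$.

Let $Q(z)=(\Psi(z)-\Psi(0))/z$ and $z_0=1/(32k^2)$. By Lemma 1.1,
$$\max_{[0,1/8]}|Q|\le2\max_{[z_0,1/8]}|Q|\le\frac{C(1+Kz_0)^{1-\kappa}}{z_0}\le CK(k^2/K)^\kappa.$$

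Now let $4\le\lambda\le K/8$. By (5) and Lemma 1.4, $\Phi\ge c\lambda^\kappa$ on $[\lambda/(2K),\lambda/K]$. Therefore
$$c\lambda^\kappa-1\le\Psi(\lambda/K)\le C+C\lambda(k^2/K)^\kappa.$$
Taking $\lambda$ to be a sufficiently large constant gives $k^2\ge cK$. ∎

**Proof of statement 1.** Suppose that $\rho(\mathcal P_k)>\epsilon$ on $\mathcal N_S$, and apply Lemma 10 to a certificate of degree at most $k$. Consider a monomial in $i$ leaves of $S$ and $j$ decoys. Its average over the $x\in\mathcal X$ with $|x\cap S|=y$ is a constant multiple of $\binom yi\binom{m-y}j$. Thus $f_S$ is a polynomial of degree at most $k$, and so is the corresponding $\Phi$. Lemma 11 gives $k\ge c\sqrt n$. ∎

For general lists, we use the fact that a single list must serve every $S$.

**Lemma 12.** *Suppose that $|\mathcal F|=N$ and that $\rho(\mathcal F)>\epsilon$ on every $\mathcal N_S$. Then there are an admissible sequence $f$ and a random pair of functions $A,B:\{0,1\}^K\to[-1,1]$ such that, with $H=CN^2n^6$,*
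$$f(\xi\cdot\zeta)=H\,E[A(\xi)B(\zeta)]\qquad\text{for all }\xi,\zeta\in\{0,1\}^K.\tag{6}$$
*If $\mathcal F$ is nonnegative and $\rho_+(\mathcal F)>\epsilon$ on every $\mathcal N_S$, then $A$ and $B$ can be taken nonnegative.*

*Proof.* Choose a normalized certificate for each $S$. The functions $M_S$ lie in a common space of dimension at most $N$, which we equip with the $L^1$ norm of the uniform distribution on $\mathcal X$. By Lemmas 1.3 and 10.3,
$$M_S(x)=\sum_{l=1}^N\lambda_l(S)g_l(x),\qquad\|g_l\|_1\le1,\qquad|\lambda_l(S)|\le Cn^6.$$
In the nonnegative case, we instead take for $g_l$ the functions $x\mapsto F(\{b\}\cup x)$ with $F\in\mathcal F$, scaled to have norm one. Those that vanish identically receive the coefficient zero. The same bounds then hold, with $\lambda_l,g_l\ge0$.

Call $x$ *good* if $\sum_l|g_l(x)|\le2N$. At least half of $\mathcal X$ is good. Let $f(y)$ be the average of $M_S(x)\mathbf 1\{x\text{ is good}\}$ over the pairs $(S,x)$ with $|S\cap x|=y$. In this average, $x$ is uniform on $\mathcal X$. Hence $f$ is admissible by Lemma 10.

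Choose uniformly at random distinct leaves $e_i,e_i',e_i''$ for $i\in[K]$, together with two further disjoint sets $D',D''$ of $m-K$ leaves each. This uses $2m+K\le|\mathcal L|$ leaves. Define
$$\begin{aligned}S(\xi)&=D'\cup\{e_i:\xi_i=1\}\cup\{e_i':\xi_i=0\},\\ x(\zeta)&=D''\cup\{e_i:\zeta_i=1\}\cup\{e_i'':\zeta_i=0\}.\end{aligned}$$
For fixed $\xi,\zeta$, this is a uniform pair in $\mathcal X^2$ with intersection size $\xi\cdot\zeta$. Independently choose $l$ uniformly in $[N]$, and set
$$A(\xi)=\frac{\lambda_l(S(\xi))}{Cn^6},\qquad B(\zeta)=\frac{g_l(x(\zeta))\,\mathbf 1\{x(\zeta)\text{ is good}\}}{2N}.$$
These functions satisfy (6). ∎

**Proof of statement 2.** Suppose that $\rho(\mathcal F)>\epsilon$ on every member, and apply Lemma 12. For $z\in[0,1/8]$, draw the pairs $(\xi_i,\zeta_i)$ independently, with
$$\Pr(\xi_i=1)=\Pr(\zeta_i=1)=\tfrac14,\qquad\Pr(\xi_i=\zeta_i=1)=z.$$
Then $\xi\cdot\zeta\sim\mathrm{Bin}(K,z)$. Expand $A$ and $B$ in the orthonormal basis $\prod_{i\in I}\frac{4\xi_i-1}{\sqrt3}$, $I\subset[K]$, which does not depend on $z$. Equation (6) gives
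$$\Phi(z)=H\sum_{I\subset[K]}\Bigl(\frac{16z-1}{3}\Bigr)^{|I|}E[\hat A(I)\hat B(I)].$$
Here $|16z-1|\le1$, and $\sum_I|\hat A(I)\hat B(I)|\le1$ by the Cauchy–Schwarz inequality and Parseval's identity. The terms with $|I|>k$ therefore contribute at most $H3^{-k}$.

Lemma 11 with $k=\lceil\log_3H\rceil$ yields $\log H\ge c\sqrt n$. Since $H=CN^2n^6$, we conclude that $N\ge e^{c\sqrt n}$ for large $n$. ∎

The last statement rests on the fact that a nonnegative factorization makes $f$ almost convex. The proof of the next lemma is in Appendix A.

**Lemma 13.** *Let $K\ge2$, and let $A,B:\{0,1\}^K\to[0,1]$ be a random pair of functions with $E[A(\xi)B(\zeta)]=\varphi(\xi\cdot\zeta)$ for all $\xi,\zeta$. If $\varphi(1)>0$, then*
$$\varphi(0)+\varphi(2)\ge\left(2-23\sqrt{\frac{\log(1/\varphi(1))}{K-1}}\right)\varphi(1).$$

**Proof of statement 3.** Suppose that the statement fails. Then, along a sequence $n\to\infty$, there are nonnegative lists with $\log|\mathcal F|=o(n)$ and $\rho_+(\mathcal F)>\epsilon$ on every member. Lemma 12 provides admissible sequences $f_n$ with nonnegative factorizations and $\log H=o(K)$.

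Fix $y\ge1$. Set $y-1$ coordinates of both $\xi$ and $\zeta$ equal to one, and apply Lemma 13 to the remaining coordinates, with $\varphi(t)=f_n(y-1+t)/H$. Since $f_n(y)\ge c$, we obtain
$$f_n(y-1)+f_n(y+1)\ge(2-o(1))f_n(y).$$

By (5), a subsequence of $f_n$ converges pointwise. The limit is a convex sequence on the nonnegative integers that satisfies (5) for all $y$ and $Y$. The first inequality in (5) makes it unbounded, so convexity makes it grow at least linearly. This contradicts the second inequality in (5). ∎

### 3.3. Proof of Theorem 9

We run a power iteration on weighted families of sets and resample the family after every step. Summing the iterates gives a certificate, which we then compress. The following estimates, proved in Appendix B, make the number of steps independent of the rates.

**Lemma 14.** *Every network satisfies the following.*

1. *$\Pr(X_t\ne\emptyset\mid X_0=[n])\le\exp(3n\sqrt t-\rho t)$ for $t\ge1$.*
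2. *$-\partial\rho/\partial\beta_{ij}\le\beta_{ij}^{-2}$ whenever $\beta_{ij}>0$.*

For a nonzero finite measure $\mu$ on nonempty sets, write $V_\mu=\sum_S\mu(S)\phi_S$. Let $\sigma$ be a function that is positive on the support of $\mu$. To *resample* $\mu$ with $\sigma$, draw $N$ sets independently with probabilities $\mu(S)\sigma(S)/\mu(\sigma)$, and give each draw $S$ the weight $\mu(\sigma)/(N\sigma(S))$.

**Lemma 15.** *Suppose that $\mu(\sigma)\le3n$, that $0\le g\le\sigma$ on the support of $\mu$, and that $\mu(g)\le1$. For $0<\eta\le1$, the resampled measure $\tilde\mu$ satisfies*
$$\Pr\bigl(|\tilde\mu(g)-\mu(g)|>\eta\bigr)\le2\exp\bigl(-N\eta^2/(9n)\bigr).$$

*Proof.* The quantity $\tilde\mu(g)$ is the average of $N$ independent variables with values in $[0,3n]$, mean $\mu(g)$, and variance at most $3n$. Apply Bernstein's inequality. ∎

**Step 1: fast edges.** Put $\epsilon'=\epsilon/10$, and call an edge *fast* if its rate exceeds $n^2/\epsilon'$. By Lemma 14.2, raising the fast rates arbitrarily lowers the decay rate by at most $\epsilon'$.

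Let $\bar S$ consist of $S$ and all nodes from which $S$ can be reached along fast edges. Call $S$ *closed* if $\bar S=S$. Put $\Lambda=2(n+n^4/\epsilon')$, and define a random map $\Gamma$ on sets by first doing one of the following and then taking the closure.

- For each node $j$, with probability $\delta_j/\Lambda$, remove $j$.
- For each edge $(i,j)$ that is not fast, with probability $\beta_{ij}/\Lambda$, add $i$ if $j$ is present.
- With the remaining probability, which is at least $1/2$, do nothing.

No fast edge enters a closed set from outside, and taking the closure can only increase $\phi_S$. Duality therefore gives
$$\phi_S+\Lambda^{-1}L\phi_S\le E[\phi_{\Gamma(S)}]\qquad\text{for closed }S.\tag{7}$$

Let $\mu\Gamma$ be the expected image of a measure $\mu$ under $\Gamma$, with the empty set discarded. Since $\Gamma$ preserves unions,
$$V_{\mu\Gamma}(x)=E\bigl[V_\mu(\{j:\Gamma(\{j\})\cap x\ne\emptyset\})\bigr].\tag{8}$$
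In particular, $V_\mu\le V_{\mu'}$ implies $V_{\mu\Gamma}\le V_{\mu'\Gamma}$.

Start from $[n]$ and apply independent copies of $\Gamma$ at the times of a Poisson process of rate $\Lambda$. At each fixed time, the resulting law is the limit of the law of the reversed SIS process as the fast rates tend to infinity. Indeed, a bounded time interval contains finitely many recovery marks and other arrows, and with probability tending to one the fast arrows complete the closure after each of them.

Let $s_T$ be the probability that the set is nonempty after $T$ applications of $\Gamma$. This is nonincreasing in $T$. Take $T=\lceil\Lambda(4n/\epsilon')^2\rceil$ and $t=T/\Lambda$. Lemmas 1.4 and 14.1 give
$$s_T\le2\exp\bigl(3n\sqrt t-(\rho-\epsilon')t\bigr)\le\exp\bigl(-(\rho-2\epsilon')T/\Lambda\bigr).\tag{9}$$

**Step 2: iteration.** Let $\mu_0$ be the unit mass at $[n]$. Given $\mu_l$, compute $\mu'=\mu_l\Gamma$ exactly. Obtain $\mu_{l+1}$ by resampling $\mu'$ with
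$$\sigma(S)=\sum_{i\in S}\frac1{V_{\mu'}(\{i\})}.$$
Then $\mu'(\sigma)\le n$. Whenever $V_{\mu'}(x)>0$, Lemma 15 applies to $g(S)=\phi_S(x)/V_{\mu'}(x)$. When $V_{\mu'}(x)=0$, also $V_{\mu_{l+1}}(x)=0$.

Put $\eta=\epsilon'/\Lambda$ and use $O(n(n+\log T)/\eta^2)$ draws per step. A union bound over states and steps shows that, with probability at least $1-2^{-n-1}$,
$$e^{-\eta}V_{\mu_l\Gamma}\le V_{\mu_{l+1}}\le e^{\eta}V_{\mu_l\Gamma}\qquad(0\le l<T).\tag{10}$$
Assume this event, and define
$$\gamma=V_{\mu_T}([n])^{1/T},\qquad\mu=\sum_{l<T}\gamma^{-l}\mu_l,\qquad U=V_\mu.$$

The function $V_{\mu_0}$ equals one on nonempty states. Hence $U$ is positive there, and $V_{\mu_T}\le\gamma^TV_{\mu_0}$. All the measures are supported on closed sets, so (7) and (10) give
$$U+\Lambda^{-1}LU\le e^\eta\gamma\,\bigl(U-V_{\mu_0}+\gamma^{-T}V_{\mu_T}\bigr)\le e^\eta\gamma\,U.$$
Thus $U$ is a certificate of the computed rate $r_0=\Lambda(1-e^\eta\gamma)$.

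By (8), (10), and induction, $\gamma^T\le e^{\eta T}s_T$. Together with (9), this yields $e^\eta\gamma\le\exp(-(\rho-4\epsilon')/\Lambda)$. Therefore
$$r_0\ge\rho-4\epsilon'-\Lambda^{-1}\ge\rho-5\epsilon'.$$
Since also $r_0\le\rho$, we have $|r_0|\le1$.

**Step 3: compression.** By (1), we can write $L\phi_S(x)=g_x^+(S)-g_x^-(S)$, where
$$g_x^+(S)=\beta(x,S)\,\mathbf 1\{x\cap S=\emptyset\},\qquad0\le g_x^-(S)\le\phi_S(x).$$
Although $g_x^+$ may be very large, the certificate inequality bounds its integral:
$$\mu(g_x^+)=LU(x)+\mu(g_x^-)\le2U(x).$$
Consequently,
$$\sigma(S)=\sum_{i=1}^n\frac{\phi_S(\{i\})+g^+_{\{i\}}(S)}{U(\{i\})}$$
satisfies $\mu(\sigma)\le3n$. Moreover, $g_x^+\le\sum_{i\in x}g^+_{\{i\}}$, and $U(x)\ge U(\{i\})$ for $i\in x$. For every nonempty $x$, Lemma 15 therefore applies to each of the functions
$$\frac{\phi_S(x)}{U(x)},\qquad\frac{g_x^-(S)}{U(x)},\qquad\frac{g_x^+(S)}{2U(x)}.$$

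Resample $\mu$ with $\sigma$, using $N=O(n^2/\epsilon^2)$ draws. With probability at least $1-2^{-n-1}$, the integrals of all these functions change by at most $\epsilon'$. Then $V=V_{\tilde\mu}$ satisfies $V\ge(1-\epsilon')U$ and
$$LV+r_0V\le LU+r_0U+4\epsilon'U\le5\epsilon'V.$$
So $V$ is a certificate of rate $r=r_0-5\epsilon'\ge\rho-\epsilon$. The algorithm outputs $r$ and $\tilde\mu$.

The quantities $\Lambda$, $T$, and $1/\eta$, and the supports of all the measures, are bounded by polynomials in $n$ and $1/\epsilon$. The bound on the number of operations follows. ∎

## 4. Conclusion

We have shown that order $\Theta(\sqrt n)$ is necessary and sufficient for a moment closure, in the sense of Definition 3, to certify the SIS decay rate of every weighted directed network within a fixed small additive error. Semidefinite programming attains this order, whereas positive closures on a fixed list need exponentially many moments. When the moments are selected for the network, $O(n^2/\epsilon^2)$ of them suffice and can be found efficiently.

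Three restrictions remain. The errors are additive, so the results do not resolve an exponentially small decay rate above the epidemic threshold. Theorem 8 uses directed networks with edge-dependent rates, and for undirected networks we have proved only the obstruction in Example 5. Finally, the certificate in Theorem 9 is correct with high probability, but we give no deterministic polynomial-time procedure for checking it.

## Appendix A. Proof of Lemma 13

Independently of $(A,B)$, choose distinct coordinates $i,j$ uniformly, and split the other coordinates uniformly into two sets $I$ and $I'$. For $s,t\in\{0,1\}$, define the following averages.

- $a_{st}$ is the average of $A(\xi)$ over the $\xi$ that have $(\xi_i,\xi_j)=(s,t)$ and vanish on $I'$.
- $b_{st}$ is the average of $B(\zeta)$ over the $\zeta$ that have $(\zeta_i,\zeta_j)=(s,t)$ and vanish on $I$.

Then $E[a_{st}b_{s't'}]=\varphi(ss'+tt')$. Put
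$$e_1=|a_{11}-a_{10}|\,b_{10},\quad e_2=a_{10}\,|b_{11}-b_{10}|,\quad e_3=|a_{11}-a_{01}|\,b_{01},\quad e_4=a_{01}\,|b_{11}-b_{01}|.$$
With $a'=\min\{a_{11},a_{10}\}$ and $b'=\min\{b_{11},b_{01}\}$, we have
$$a_{10}b_{10}\le a'b_{11}+e_1+e_2,\qquad a_{01}b_{01}\le a_{11}b'+e_3+e_4.$$
Since $(a_{11}-a')(b_{11}-b')\ge0$, we also have $a'b_{11}+a_{11}b'\le a_{11}b_{11}+a_{10}b_{01}$. Taking expectations gives
$$2\varphi(1)\le\varphi(2)+\varphi(0)+E[e_1+e_2+e_3+e_4].\tag{A.1}$$

To bound $E[e_1]$, let $\tilde I=I\cup\{j\}$. Given $i$, the pair $(\tilde I,j)$ is distributed as a uniform subset of $[K]\setminus i$ and an independent uniform element of $[K]\setminus i$, conditioned on the event $j\in\tilde I$. This event has probability $1/2$. Write $E'$ for expectation without the conditioning.

The quantities $\bar a=(a_{10}+a_{11})/2$ and $\bar b=b_{10}$ depend on $\tilde I$ but not on $j$. The same averages are defined when $\tilde I$ is empty, and $E'[\bar a\bar b]=\varphi(1)$.

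If $\bar a>0$, give the vectors $\xi$ over which $\bar a$ averages a probability proportional to $A(\xi)$. Since $A\le1$, this distribution has relative entropy at most $\log(1/\bar a)$ with respect to the uniform one. Let $p_j$ be the probability that $\xi_j=1$. Subadditivity of entropy and Pinsker's inequality give
$$2\sum_{j\in\tilde I}(p_j-\tfrac12)^2\le\log(1/\bar a).$$
Since $|a_{11}-a_{10}|=4\bar a\,|p_j-\frac12|$, the Cauchy–Schwarz inequality yields
$$E[e_1]=\frac{8}{K-1}\,E'\Bigl[\bar a\bar b\sum_{j\in\tilde I}|p_j-\tfrac12|\Bigr]\le\frac{4\sqrt2}{\sqrt{K-1}}\,E'\Bigl[\bar a\bar b\sqrt{\log(1/(\bar a\bar b))}\Bigr].$$
By the Cauchy–Schwarz inequality and the concavity of $u\log(1/u)$, the last expectation is at most $\varphi(1)\sqrt{\log(1/\varphi(1))}$.

Exchanging the roles of $A$ and $B$, or of $i$ and $j$, gives the same bound for $e_2,e_3,e_4$. Since $16\sqrt2<23$, the lemma follows from (A.1). ∎

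## Appendix B. Proof of Lemma 14

(1) Let $P_t(i,j)=\Pr(j\in X_t\mid X_0=\{i\})$. Concatenating infection paths shows that $P_{t+s}(i,k)\ge P_t(i,j)P_s(j,k)$. Hence $P_t(i,i)^l\le P_{lt}(i,i)=O(e^{-\rho lt})$, and letting $l\to\infty$ gives $P_t(i,i)\le e^{-\rho t}$. It follows that the product of the entries of $P_s$ along any closed walk with $l$ steps is at most $e^{-\rho sl}$.

Every walk on $[n]$ decomposes into closed walks and a path with at most $n-1$ steps. Take $s=\sqrt t$ and $l=\lfloor\sqrt t\rfloor$. Summing over the positions of an infection path at the times $0,s,\dots,ls$, and using $\rho\le1$, we obtain
$$\Pr(X_t\ne\emptyset)\le n^{l+1}e^{-\rho s(l-n+1)}\le n^{1+\sqrt t}e^{n\sqrt t-\rho t}\le e^{3n\sqrt t-\rho t}.$$

(2) Let $h=\sum_S\nu(S)\phi_S$, and let $\pi$ be the positive left eigenvector of $L$ with $\pi(h)=1$. Differentiating the simple eigenvalue $-\rho$ gives
$$-\frac{\partial\rho}{\partial\beta_{ij}}=\sum_{x:\,i\in x,\,j\notin x}\pi(x)\,[h(x\cup j)-h(x)].$$
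The function $h$ is increasing and submodular, because every $\phi_S$ is. Also $Lh(\{i\})\le0$. For each $x$ in the sum, therefore,
$$h(x\cup j)-h(x)\le h(\{i,j\})-h(\{i\})\le\frac{h(\{i\})}{\beta_{ij}}\le\frac{h(x\cup j)}{\beta_{ij}}.$$

By the two eigenvector equations, the flow $\pi(x)L(x,x')h(x')$ between distinct nonempty states has equal inflow and outflow at every state. The flow into the set of states containing $j$ thus equals the flow out of it, so that
$$\beta_{ij}\sum_{x:\,i\in x,\,j\notin x}\pi(x)h(x\cup j)\le\delta_j\sum_{x\ni j}\pi(x)h(x\setminus j)\le1.$$
The last three displays prove the claim. ∎
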